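# One Gate per Channel: When Sharing Less Noise Preserves the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forward-path editor drives its target copy with the noise of the source. A *gate* replaces part of this noise with fresh noise and leaves the output law unchanged. We ask whether a gate can protect content that the two prompts treat almost alike, and show that the answer depends on how many channels share one gate value. Suppose the target prompt changes the odds of well-separated alternatives in $\mathbb R^d$ by at most a factor $e^\delta$. With one value per coordinate, an explicit gate returns the source exactly, except with probability $O(d^{5/4}\delta)$. With one value per token of two or more channels, there are prompts with $\delta=\exp(-d^{\Omega(1)})$ for which every adaptive gate changes the source with probability $1-o(1)$.

## 1 Introduction

A new prompt rarely leaves the law of the background exactly as it was. An editor that samples the target law must therefore change the background occasionally, and a good editor should do so as seldom as it can.

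In their analysis of UltraEdit, Jiang et al. [1] prove two facts about this problem. First, if the target multiplies the odds of one alternative by $e^\delta$, the forward-path editor switches alternatives with probability at least of order $\delta$. Second, the source's noise increment can be multiplied by any adaptive weight $\kappa\in[0,1]$, and topped up with fresh noise, without changing the output law. Neither fact distinguishes one gate $\kappa$ from another. Their experiments do: on 3D assets, a gate that shares *less* noise where the copies disagree preserves the subject *better* than full sharing.

We therefore ask: *can a gate bring the unwanted change down to order $\delta$, and what must such a gate look like?*

We show that a gate can do so, up to a factor polynomial in the dimension, exactly when it is allowed to act on single coordinates. The successful gate needs no extra model calls. The impossibility result covers every adaptive rule that gives the same weight to the channels of a token, including rules that know both laws and have unlimited computation.

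## 2 Related Work

CycleDiffusion [2] and Sync-SDE [3] share all of the noise. Sync-SDE shows that this choice is greedily optimal and leaves the best adaptive coupling open. UltraEdit [1] introduces the gates studied here. RAGE [4] also gates each coordinate, but its gate scales a drift toward the source.

In probability, full sharing is the parallel coupling of Klartag and Lehec [5], who observe that it never contracts. Alberts, Xu, and Ye [6] show that its cost induces the Wasserstein topology on compact sets. Chewi, Pooladian, and Zhang [7] prove stability of the probability flow under curvature assumptions. None of these results treats adaptive gates.

Our positive result adapts the concave distance functions behind Eberle's componentwise couplings [8] and the sticky couplings of Eberle and Zimmer [9]. Those couplings reflect the noise, which a gate cannot do, and they assume that the drift contracts at large distances. The finite-step version uses the classical idea of stabilization by multiplicative noise [10]. Our hard instance is a superposition code [11]. Random codebooks also appear in query lower bounds for diffusion samplers [12]. We know of no earlier result that separates gates by their number of channels.

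## 3 Preliminaries

**Forward path.** We rescale the latent $Z_t=(1-t)X+t\varepsilon$ by setting $s=(1-t)^2/t^2$ and $Y_s=(1-t)Z_t/t^2$. The forward path becomes $Y_s=sX+W_s$, with $W$ a Brownian motion. For $X\sim\nu$, write $\nu^s$ for the law of $Y_s$. The clean posterior is
$$\nu_{y,s}(dx)\propto e^{y\cdot x-s|x|^2/2}\,\nu(dx).$$
Its mean is the exact clean estimate $\hat x_\nu(y,s)$, and its covariance is $\nabla\hat x_\nu(y,s)$. The source and target laws are $p$ and $q$, and $X^{\rm src}\sim p$.

**Gated editing.** In these variables, the gated posterior step of [1] reads
$$\tilde Y_{s+h}=\tilde Y_s+h\,\hat x_q(\tilde Y_s,s)+\kappa\odot\varrho+\sqrt{h(1-\kappa^2)}\odot\zeta, \tag{1}$$
where $\varrho=Y_{s+h}-Y_s-h\,\hat x_p(Y_s,s)$ and $\zeta\sim\mathcal N(0,I)$ is fresh. Its continuous-time form is
$$\begin{gathered}
dY=\hat x_p(Y,s)\,ds+dB,\qquad d\tilde Y=\hat x_q(\tilde Y,s)\,ds+d\tilde B,\\
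d\tilde B=\kappa\odot dB+\sqrt{1-\kappa^2}\odot dB^\circ,
\end{gathered}\tag{2}$$
with independent Brownian motions $B$ and $B^\circ$. A *gate* is a $[0,1]^d$-valued process $\kappa$ that is predictable with respect to $Y$ and $B^\circ$.

The copies coincide at the start time $t=\tau$, and the pure-noise start $\tau=1$ is $s=0$. The displacement is $\xi=\tilde Y-Y$ and the output is $X^{\rm tar}=\lim_{s\to\infty}\tilde Y_s/s$. By Lévy's characterization, $\tilde B$ is Brownian. From pure noise, $\tilde Y$ therefore has the law of the forward path of $q$, whatever the gate [1; 5, Prop. 2.5].

A gate has *width $w$* if the coordinates are partitioned into tokens of at least $w$ channels and $\kappa$ is constant on each token.

**Reweighting.** As in [1], let both laws live on two or more cells at pairwise distance at least $\gamma$, whose union has diameter $R$. We call $q$ a *$\delta$-reweighting* of $p$ if $\log(dq/dp)$ is constant on each cell and its values differ by at most $\delta\le1$. This includes the one-cell setting of [1].

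## 4 Analyzing Gated Editing

> **Question:** When does withholding shared noise keep the two copies together?

A gate adds the martingale $N=\tilde B-B$ to the displacement. The coordinates of $N$ are orthogonal, with
$$d\langle N_i\rangle=2(1-\kappa_i)\,ds. \tag{3}$$
So a gate cannot push $\xi$ toward zero. It can only make $\xi$ diffuse, and stop when $\xi$ is small.

### 4.1 Gating Each Coordinate

A scalar martingale started near zero usually reaches zero before it grows. The following gate exploits this.

**Theorem 1 (Coordinate gates preserve the source).** *Let $p$ and $q$ be supported in a set of diameter $R$, and set*
$$\kappa_i=\big(1-|\xi_i|/\rho\big)_+,\qquad \rho=\frac{2}{R\,d^{1/4}}.$$
*Then (2) has a unique strong solution.*

*(i) If $q$ is a $\delta$-reweighting of $p$, then for every start time,*
$$\Pr[X^{\rm tar}\ne X^{\rm src}]\le 19\,(R/\gamma)^2\,d^{5/4}\,\delta .$$

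*(ii) For arbitrary $p$ and $q$, from pure noise,*
$$\mathbb E|X^{\rm tar}-X^{\rm src}|^2\le 19\,d^{7/8}R^{3/2}\,W_2(p,q)^{1/2}.$$

The linear dependence on $\delta$ in (i) matches the lower bound of [1]. The conclusion is exact equality at the clean endpoint, even when the laws within the cells are continuous.

A similar gate controls the displacement with finitely many steps and inexact models.

**Proposition 1 (Finite steps).** *There are absolute constants $\lambda,c_0,C>0$ with the following property. Fix a source. Suppose the target estimate is $\Lambda$-Lipschitz in $y$, the two estimates differ by at most $\epsilon$ at equal inputs, and the source estimate stays within $R$ of the source. Starting from $\xi=0$, take $K$ steps of (1) with*
$$h\le c_0\min\{(d^2\Lambda)^{-1},R^{-2}\},\qquad \sqrt{1-\kappa_i^2}=\min\{1,\lambda|\xi_i|/\sqrt h\}.$$
*Then $\|\xi\|_\infty\le c_0\sqrt h$ at every step, except with probability at most $CKd\,h^{1/4}\sqrt\epsilon$.*

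Exact models of a $\delta$-reweighting satisfy these hypotheses with $\Lambda=R^2/4$ and $\epsilon=R\delta$. Both results are proved in Supp. A.

### 4.2 Gating Whole Tokens

Brownian motion in two or more dimensions does not hit points, so a token gate cannot erase a displacement. It could still try to steer the displacement away from the directions that the model amplifies. Our main result rules out every such strategy.

**Theorem 2 (No token gate preserves the source).** *Let $w=2$ and $0<\alpha<1/12$, or let $w\ge3$ and $0<\alpha<1/6$. For every large square $d$, there are*

- *a uniform law $p$ on a finite subset of $\mathbb R^d$ whose pairwise distances lie in an interval $[\gamma,2\gamma]$, and*
- *a $\delta$-reweighting $q$ of its points, with $\delta=\exp(-d^{\alpha})$,*

*such that editing from pure noise satisfies*
$$\sup_{\kappa\text{ of width }w}\ \Pr[X^{\rm tar}=X^{\rm src}]\longrightarrow0\qquad(d\to\infty).$$

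On this pair of prompts, the gate of Theorem 1 changes the source with probability at most $76\,d^{5/4}e^{-d^\alpha}$. Every token gate moves it by at least half the diameter with probability $1-o(1)$. Since $W_2(p,q)\le R\sqrt\delta$, token gates also admit no analogue of Theorem 1(ii), for any fixed positive power of $W_2$ and any polynomial in $d$.

**Why token gates fail.** The proof in Supp. B has two parts. First, we build a source law that the sampler resolves in about $d^{1/6}$ consecutive time windows. If the copies are to agree, then in any two consecutive windows either the model enlarges the displacement or the gate injects noise of comparable size, up to logarithmic factors.

Second, for a token gate, the logarithm of the displacement is a local submartingale that can rise by only about $\log(1/\delta)$. Growth and injected noise both draw on this budget. It pays for about $\log(1/\delta)$ windows when $w\ge3$, and about $\log^2(1/\delta)$ when $w=2$.

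> **Takeaways:**
> - Gates with the same output law can differ as much as possible in preservation.
> - One gate value per coordinate limits unwanted change to $\mathrm{poly}(d)\,\delta$.
> - Tying channels together, even in pairs, removes this guarantee for every adaptive rule.

## 5 Conclusion and limitations

A noise gate gives a preservation guarantee that is polynomial in the dimension if and only if it can treat channels separately. This suggests testing channel-wise gates in editors that now pool disagreement over channels.

We ran no experiments, and we do not claim that our exponents of $d$ are sharp. Theorem 2 is a worst-case statement about exact models in continuous time. Proposition 1 bounds the displacement but not the discretization error of the output law. The gate deployed in [1] also reads a mask computed from the clean source, so it lies outside both the law-preservation result of [1] and Theorem 2.

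---

# Supplementary Material

## A Proofs for Sec. 4.1

### A.1 Proof of Theorem 1

Let $g=\hat x_q-\hat x_p$. Every posterior covariance is at most $(R^2/4)I$. Hence $d\xi=b\,ds+dN$, where
$$\|b\|_1\le\sqrt d\,\big(|g(Y,s)|+R^2|\xi|/4\big)\le\sqrt d\,|g(Y,s)|+\|\xi\|_1/\rho^2. \tag{4}$$
We use the fact that a continuous semimartingale $z$ with $d\langle z\rangle\le C|z|\,ds$ has zero local time at $0$ [13, Lemma IX.3.3].

**Existence and uniqueness.** The coefficients of (2) are bounded and continuous, so a weak solution exists. The equation for $Y$ is Lipschitz. Both $\kappa_i$ and $\sqrt{1-\kappa_i^2}$ are $\frac12$-Hölder functions of $\xi_i$. Each coordinate of the difference of two solutions therefore has zero local time at $0$. Tanaka's formula and Gronwall's inequality, applied to the expected $\ell_1$ distance, give pathwise uniqueness. The Yamada–Watanabe theorem then gives a strong solution.

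**Escape probability.** Let $T_\rho$ be the first time that $\|\xi\|_\infty=\rho$, and let
$$V=\sum_i\Big(|\xi_i|-\frac{\xi_i^2}{2\rho}\Big).$$
Before $T_\rho$, (3) gives $d\langle\xi_i\rangle=2|\xi_i|\rho^{-1}ds$, so no local time appears in $dV$. The drift of $V$ is at most $\|b\|_1-\|\xi\|_1/\rho^2$, which is at most $\sqrt d\,|g|$ by (4). The process $V$ starts at $0$, is nonnegative up to $T_\rho$, and is at least $\rho/2$ at $T_\rho$. Optional stopping gives
$$\Pr[T_\rho\le S]\le R\,d^{3/4}\;\mathbb E\int_0^S|g(Y_s,s)|\,ds. \tag{5}$$
Given $Y_S$, the earlier path is a Brownian bridge under either law. Girsanov's theorem therefore gives
$$\mathbb E\int_0^S|g|^2ds=2\,\mathrm{KL}(p^S\|q^S). \tag{6}$$

**Part (i).** Take $S=16d/\gamma^2$. Hoeffding's lemma gives $\mathrm{KL}(p\|q)\le\delta^2/8$. By (6), data processing, and Cauchy–Schwarz, $\mathbb E\int_0^S|g|\le2\delta\sqrt d/\gamma$.

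The density of $q_{y,s}$ with respect to $p_{y,s}$ is constant on the cells $A_j$ and lies in $[e^{-\delta},e^\delta]$. Thus
$$|g|\le R\,\mathrm{TV}(p_{y,s},q_{y,s})\le2R\delta\,\big(1-\max_jp_{y,s}(A_j)\big).$$
The mean of the last factor is the least possible error probability for guessing the cell. It is at most $\Pr[|W_s|\ge s\gamma/2]\le2^{d/2}e^{-s\gamma^2/16}$. Integrating gives $\mathbb E\int_S^\infty|g|\le17R\delta/\gamma^2$.

Since $R\ge\gamma$, (5) yields $\Pr[T_\rho<\infty]\le19(R/\gamma)^2d^{5/4}\delta$. When $T_\rho=\infty$, we have $X^{\rm tar}-X^{\rm src}=\lim\xi_s/s=0$.

**Part (ii).** By scaling, take $R=1$, and write $\omega=W_2(p,q)\le1$. We may assume $\omega>0$. Convexity gives $\mathrm{KL}(p^S\|q^S)\le S\omega^2/2$, so (5) and (6) give $\Pr[T_\rho\le S]\le d^{3/4}S\omega$.

We have $S(X^{\rm tar}-X^{\rm src})=\xi_S+W_S-\tilde W_S$, where $W_S$ and $\tilde W_S$ each have law $\mathcal N(0,SI)$. If $T_\rho>S$, then $|\xi_S|^2\le4\sqrt d$. Therefore
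$$\mathbb E|X^{\rm tar}-X^{\rm src}|^2\le d^{3/4}S\omega+6d/S+12\sqrt d/S^2 .$$
Take $S=d^{1/8}\omega^{-1/2}\ge1$. ∎

### A.2 Proof of Proposition 1

Fix $\lambda\in(0,1)$ small enough that
$$\vartheta=\mathbb E|1+\lambda\zeta_1|^{1/2}=1-\lambda^2/8+O(\lambda^4)<1,$$
and choose $c_0$ with $\vartheta+3\sqrt{c_0}\le1$. Let $V=\sum_i|\xi_i|^{1/2}$, so that $|\xi|\le V^2$.

Suppose $\|\xi\|_\infty\le c_0\sqrt h$, and condition on the past. Then $1-\kappa_i\le1-\kappa_i^2\le c_0|\xi_i|/\sqrt h$, and $\mathbb E|\varrho_i|\le\sqrt h+hR\le2\sqrt h$. By (1), the next displacement is
$$\xi_i^+=\xi_i+\lambda|\xi_i|\zeta_i+(\kappa_i-1)\varrho_i+hb_i,\qquad |b_i|\le\Lambda V^2+\epsilon.$$
Subadditivity of the square root gives
$$\mathbb EV^+\le\big(\vartheta+\sqrt{2c_0}+d\sqrt{h\Lambda}\big)V+d\sqrt{h\epsilon}\le V+d\sqrt{h\epsilon}.$$
At the first step with $\|\xi\|_\infty>c_0\sqrt h$, we have $V\ge\sqrt{c_0}\,h^{1/4}$. Optional stopping completes the proof. ∎

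## B Proof of Theorem 2

**Notation.** Let $d=m^2$ and view latents as $m\times m$ matrices with the Frobenius norm. Set
$$L=\log^2m,\qquad n=\lfloor m^{1/3}/L\rfloor,\qquad T=nL,\qquad s_k=kT,\qquad S=s_n .$$
Then $T^2/S=L$ and $nS\le m/L^2$. *Window $k$* is the interval $[s_k,s_{k+1}]$, for $0\le k<n$.

A number is *negligible* if it is $m^{-\omega(1)}$, uniformly over the windows and times involved. By Markov's inequality, a nonnegative variable with negligible mean is negligible outside an event of negligible probability. The bridge property implies that $\mathrm{TV}(\nu^s,\tilde\nu^s)$ is nondecreasing in $s$.

### B.1 Three tools

Let $\mathcal G_{d'}=\mathcal N(0,I_{d'}/d')$ and $\mathcal I_{d'}(u)=\frac{d'}2\log(1+u/d')$.

**Lemma 1 (Hiding and decoding).** *Let $\mathcal C$ be uniform on $M$ independent draws from $\mathcal G_{d'}$. Let $0<u\le\min\{d',U\}$, $0<x\le U$, and $\epsilon=e^{-x^2/(4U)}+e^{-x/2}$.*

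*(a) If $\log M\ge\mathcal I_{d'}(u)+2x$, then $\mathbb E\,\mathrm{TV}(\mathcal C^u,\mathcal G_{d'}^u)\le\epsilon$.*

*(b) If $\log M\le\mathcal I_{d'}(u)-2x$, then the index of a uniform codeword $c$ can be decoded from $uc+W_u$ with expected error at most $\epsilon$.*

*Proof.* Let $\imath$ be the information density of the channel $c\mapsto uc+W_u$ with input $\mathcal G_{d'}$. For every $z$, the soft-covering bound [15, Sec. VII] bounds the expected total variation by $\Pr[\imath>z]+\frac12\sqrt{e^z/M}$. Shannon's bound [14] bounds the expected decoding error by $\Pr[\imath\le z]+Me^{-z}$.

The variable $\imath-\mathcal I_{d'}(u)$ has the law of $\sqrt{u/(d'+u)}\sum_{i\le d'}G_i\tilde G_i$, with independent standard normals. Its moment generating function is therefore at most $e^{\lambda^2u}$ for $|\lambda|\le1$, and each tail at $x$ is at most $e^{-x^2/(4U)}$. Take $z=\mathcal I_{d'}(u)\pm x$. ∎

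**Lemma 2 (Posterior moments).** *Let each of $\nu,\tilde\nu$ be a law on a centered ball of radius $m^{O(1)}$ in dimension at most $d$, possibly convolved with an isotropic Gaussian of variance at most $1$. For $s\le m$ and a monomial $\phi$ of degree at most four,*
$$\mathbb E_{y\sim\nu^s}\big|\nu_{y,s}(\phi)-\tilde\nu_{y,s}(\phi)\big|\le m^{O(1)}\,\mathrm{TV}(\nu^{s+1},\tilde\nu^{s+1})^{1/2}.$$

*Proof.* Let $\psi$ be the Hermite polynomial with $\mathbb E\psi(x+G)=\phi(x)$ for standard Gaussian $G$. Let $\chi(y)$ be the sign of the difference on the left, and put
$$F=\chi(Y_s)\big(\psi(Y_{s+1}-Y_s)-\tilde\nu_{Y_s,s}(\phi)\big).$$
The mean of $F$ equals the left side under $\nu$ and zero under $\tilde\nu$. Since $|\tilde\nu_{y,s}(\phi)|\le m^{O(1)}(1+|y|)^4$, its second moment is $m^{O(1)}$ under both. By the bridge property, the two laws of $(Y_s,Y_{s+1})$ are at distance $\mathrm{TV}(\nu^{s+1},\tilde\nu^{s+1})$. Apply Cauchy–Schwarz. ∎

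**Two frames.** Kashin's theorem [16] gives an absolute $\beta>0$ and an orthogonal $m\times m$ matrix $O$ with $\|x\|_1+\|Ox\|_1\ge5\beta\sqrt m\,|x|$ for all $x\in\mathbb R^m$. For a matrix $\xi$, let $\|\xi\|_{\rm row}$ be the sum of its row norms. Apply the inequality to $x=\xi G$ and average over $G$. Jensen's inequality gives $\mathbb E|\xi G|\ge\sqrt{2/\pi}\,|\xi|$, so
$$\|\xi\|_{\rm row}+\|O\xi\|_{\rm row}\ge5\beta\sqrt m\,|\xi|. \tag{7}$$
Put $O_k=I$ for even $k$ and $O_k=O$ for odd $k$.

### B.2 The source law

Define
$$v_*=nL/m,\qquad v_k=v_*+\frac{n-1-k}{m},\qquad a_k(s)=\frac1{1+sv_k},\qquad u_k(s)=s\,a_k(s).$$
For $s\le S+1$ we have $sv_k\le4/L$. Hence $a_k=1-o(1)$ and $\frac d{ds}\mathcal I_m(u_k(s))=\frac12-o(1)$.

**Layers.** For $0\le k<n$, draw $M_k=\lceil\exp\mathcal I_m(u_k(s_k+T/2))\rceil$ codewords from $\mathcal G_m$. Replace by zero each codeword with $|c|>2$ or $\|c\|_\infty^2>L/m$. The expected fraction replaced is negligible. Let $\mathcal C_k$ be uniform on the resulting list. Lemma 1, with $x=T/10$ and $U=S+1$, shows that the following have negligible mean:

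- **(H)** the distance $\mathrm{TV}(\mathcal C_k^u,\mathcal G_m^u)$ at $u=u_k(s_k)+1$;
- **(D)** the decoding error of $\mathcal C_k$ at $u=u_k(s_{k+1})$.

A label $\sigma_k\in[M_k]^m$ selects a matrix $C_k$ whose $m$ rows are codewords. Put $\mu_k=\sum_{l<k}O_l^\top C_l$, which is a function of $\sigma_{<k}$.

**Tags.** Let $u_*=(S+1)dv_*\le2d/L$. For each value of $\sigma_{<n}$, draw its own list of $\lceil e^{u_*}\rceil$ *tags* from $\mathcal N(0,v_*I_d)$. Let $p$ be the law of
$$X=\mu_n+\text{tag},$$
with all labels uniform and independent, and the tag uniform in their list. Write $p_k=p(\cdot\mid\sigma_{<k})$ and $\Gamma_k=\mathcal N(\mu_k,v_{k-1}I)$. Lemma 1(a), with $u=U=u_*$ and $x=u_*/4$, shows that the following also has negligible mean:

- **(T)** the average of $\mathrm{TV}(p_n^{S+1},\Gamma_n^{S+1})$ over the labels.

**Geometry.** There are at most $e^{nS}\le e^m$ ways to pick at most one codeword from each layer. By Gaussian concentration, all the resulting sums have norm at most $4\sqrt n$ with probability $1-o(1)$. Summing even and odd layers separately gives $|\mu_k|\le8\sqrt{nm}$ for all labels.

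There are $e^{O(d/L)}$ tags. With probability $1-o(1)$, all their norms are $(1+o(1))\sqrt{nmL}$ and all their pairwise distances are $(1+o(1))\sqrt{2nmL}$. The same then holds for the points of $p$.

Fix the codewords and tags so that this geometry holds and (H), (D), and (T) are negligible. Then $p$ is uniform on a set with the distances required by the theorem, and its diameter satisfies $1\le R\le m$.

**Target.** Take any $\theta$ with $|\theta|=\delta/R$, and let $q(dx)\propto e^{\theta\cdot x}p(dx)$. This is a $\delta$-reweighting.

### B.3 The model within one window

Given $\sigma_{<k}$, let $\pi_k$ be the law of $\mu_k+O_k^\top C_k+\sqrt{v_k}\,G$. It keeps layer $k$ and replaces the later layers and the tag by a Gaussian. Write $a=a_k(s)$, $u=u_k(s)$, and
$$z=a\,O_k(y-s\mu_k).$$
Under $\pi_k^s$, the rows $z_j$ are independent with law $\mathcal C_k^u$. Under $\Gamma_k^s$, they are independent with law $\mathcal G_m^u$. Under $\pi_k$, the posterior $P_j$ of the label of row $j$ has weights proportional to $\exp(z_j\cdot c-u|c|^2/2)$. Let $\bar c_j$ be its mean codeword, and let $\bar C$ have rows $\bar c_j$. Gaussian conditioning gives
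$$\hat x_{\pi_k}(y,s)=\mu_k+O_k^\top\big(a\bar C+v_kz\big). \tag{8}$$

**Lemma 3 (One layer at a time).** *Let $Y$ be the forward path of $X\sim p$, and let $f=\hat x_p-\hat x_{\pi_k}$, with $\pi_k$ built from the labels of $X$.*

*(a) The labels $\sigma_{<k}$ can be decoded from the path up to $s_k$ with negligible error.*

*(b) For $s$ in window $k$, $\mathbb E\big[|f(Y_s,s)|+\|\nabla f(Y_s,s)\|\big]$ is negligible.*

*(c) At time $s_k$, outside an event of negligible probability, the following holds for all rows $j$ and unit vectors $e$. Under $P_j$, the variable $\sqrt m\,e\cdot(c-\bar c_j)$ has variance at least $1/2$ and fourth moment at most $4$.*

*(d) At time $s_{k+1}$, the mass that $P_j$ puts off the true label has negligible mean.*

*Proof.* Let $\epsilon_k=\mathbb E\,\mathrm{TV}(p_k^{s_k+1},\Gamma_k^{s_k+1})$. The laws $p_k$ and $\pi_k$ are the averages of $p_{k+1}$ and $\Gamma_{k+1}$ over $\sigma_k$. Hence
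$$\mathbb E\,\mathrm{TV}(p_k^s,\pi_k^s)\le\epsilon_{k+1}\qquad\text{for }s\le s_{k+1}+1. \tag{9}$$
Since $u_k(s_k+1)\le u_k(s_k)+1$, applying (H) to the $m$ rows shows that $\epsilon_k$ exceeds $\epsilon_{k+1}$ by at most a negligible amount. By (T) and backward induction, all $\epsilon_k$ are negligible.

By (9) and (D), if $\sigma_{<k}$ is known, then $\sigma_k$ can be decoded at time $s_{k+1}$ with negligible error. Induction on $k$ gives (a). In any model, the expected posterior mass off the true label is at most twice the least decoding error. With (D) and (9), this gives (d).

For $s\ge s_k$, the same fact and (a) show that $\mathbb E\,\mathrm{TV}(p_{Y_s,s},(p_k)_{Y_s,s})$ is negligible. As the support has polynomial radius, the means and covariances of these two posteriors differ negligibly in expectation. Lemma 2 and (9) give the same comparison between $p_k$ and $\pi_k$. This proves (b).

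Finally, Lemma 2, (H), and (9) show that the moments of $P_j$ up to order four at time $s_k$ are negligibly close to those of the Gaussian posterior, outside an event of negligible probability. That posterior has covariance $I/(m+u)$, and $u=o(m)$. This proves (c). ∎

### B.4 The budget of a token gate

Fix one gate of width $w$ for each $m$. It suffices to show that $E=\{X^{\rm tar}=X^{\rm src}\}$ has probability $o(1)$ along every such sequence. We use $o_P$ and $O_P$ for orders in probability. We also use repeatedly that a continuous local martingale $Q$ started at zero satisfies
$$\Pr\big[\sup|Q|\ge x,\ \langle Q\rangle\le y\big]\le2e^{-x^2/(2y)}. \tag{10}$$

Since $q_{y,s}=p_{y+\theta,s}$, the shifted copy $Y'=\tilde Y+\theta$ solves $dY'=\hat x_p(Y',s)\,ds+d\tilde B$. From now on we set $\xi=Y'-Y$, and a prime denotes evaluation at $Y'$. Thus
$$\xi_0=\theta,\qquad d\xi=b\,ds+dN,\qquad b=\hat x_p(Y',s)-\hat x_p(Y,s).$$
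We have $\xi\cdot b\ge0$, because $\nabla\hat x_p$ is a covariance. Let $\Sigma=\sum_i2(1-\kappa_i)$ be the total rate of injected noise. The width enters only through
$$2(1-\kappa_i)\le\Sigma/w\qquad\text{for all }i. \tag{11}$$

**Lemma 4 (Two quiet windows).** *There is a deterministic $k\in[1,n-2]$ such that $r=|\xi_{s_k}|$ satisfies $0<r\le m^3$ with probability $1-o(1)$, and*
$$\sup_{s_k\le s\le s_{k+2}}\Big|\frac{|\xi_s|}r-1\Big|=o_P(1),\qquad \int_{s_k}^{s_{k+2}}(\xi\cdot b+\Sigma)\,ds=O_P(r^2/L^2). \tag{12}$$

*Proof.* Until $\xi$ hits zero, define
$$\mathcal A_s=\int_0^s\frac{\xi\cdot b+\Sigma/2}{|\xi|^2}\,ds',\qquad Q_s=\int_0^s\frac{\xi\cdot dN}{|\xi|^2},\qquad K=\mathcal A-\langle Q\rangle.$$
Itô's formula gives $\log(|\xi|/|\theta|)=K+Q$. By (3) and (11), $d\langle Q\rangle\le(2/w)\,d\mathcal A$. Hence $K$ is nondecreasing and $K\ge(1-2/w)\mathcal A$.

Write $Q$ as a Brownian motion run at the clock $\langle Q\rangle$. Such a process cannot tend to $-\infty$, so $\xi$ never hits zero.

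Since $|b|\le R$ and $\Sigma\le2d$, we have $\sup_{s\le S}|\xi_s|\le m^3$ with probability $1-o(1)$. On this event,
$$K+Q\le\ell:=\log(m^3/|\theta|)=O(m^{2\alpha})\qquad\text{on }[0,S].$$
In particular, the Brownian motion has not exceeded $\ell$ by time $\langle Q\rangle_S$. By scaling, its first passage time above $\ell$ is $O_P(\ell^2)$, and its minimum before that time is $-O_P(\ell)$. Therefore $\langle Q\rangle_S=O_P(\ell^2)$ and $K_S=O_P(\ell)$.

It follows that $\mathcal A_S=O_P(\ell^2)$ for $w=2$ and $\mathcal A_S=O_P(\ell)$ for $w\ge3$. In both cases, the assumption on $\alpha$ gives $\mathcal A_S\le n/L^3$ with probability $1-o(1)$. By averaging over $k$ on this event and using Markov's inequality, some $k\in[1,n-2]$ satisfies $\mathcal A_{s_{k+2}}-\mathcal A_{s_k}\le L^{-2}$ with probability $1-o(1)$.

This increment bounds those of $K$ and $\langle Q\rangle$. The first part of (12) follows from (10), and the second from the definition of $\mathcal A$. ∎

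### B.5 Quiet windows exclude agreement

We now work on $E$, where the two outputs have the same labels. All estimates below hold on $E$ outside an event of probability $o(1)$.

In window $l\in\{k,k+1\}$, build $\pi_l$, $P_j$, and $f$ from the labels decoded from $Y$ at time $s_l$. These objects are adapted, and by Lemma 3(a) they agree with those built from the true labels. Write $\xi_j$ for row $j$ of $O_l\xi$. Then $P_j'$ is $P_j$ tilted by $e^{a\xi_j\cdot c}$.

**Step 1: the model error is small relative to $\xi$.** For $s\ge1$, the law of $(X^{\rm tar},Y'_s)$ has a density with respect to that of $(X^{\rm src},Y_s)$. Its second moment is at most $e^{2\delta+|\theta|^2/s}\le e^3$. All fixed moments of $f(Y_s,s)$ are polynomial in $m$, so its mean square is negligible too. By Cauchy–Schwarz, the bound on $|f|$ in Lemma 3(b), and Lemma 3(d), also hold for the target copy.

The second derivatives of $f$ are at most $m^{O(1)}$ everywhere, because by (8) they are combinations of third cumulants of bounded variables. Therefore
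$$\frac{|f'-f|}{|\xi|}\le\min\Big\{\|\nabla f\|+m^{O(1)}|\xi|,\ \frac{|f|+|f'|}{|\xi|}\Big\}\le\|\nabla f\|+m^{O(1)}\sqrt{|f|+|f'|}.$$
The right side has negligible mean on $E$. So, for a negligible $\epsilon$,
$$\int_{s_l}^{s_{l+1}}\Big(|f|+\frac{|f'-f|}{|\xi|}\Big)ds\le\epsilon. \tag{13}$$

By (8),
$$\xi\cdot b=\sum_j\Big[a\,\xi_j\cdot(\bar c_j'-\bar c_j)+av_l|\xi_j|^2\Big]+\xi\cdot(f'-f). \tag{14}$$
The term $a\,\xi_j\cdot(\bar c'_j-\bar c_j)$ equals $\mathrm{KL}(P_j'\|P_j)+\mathrm{KL}(P_j\|P_j')$. It is at least $\|P_j'-P_j\|_1^2$ by Pinsker's inequality, and at most $4|\xi_j|^2$ because $|c|\le2$. With (12) and (13), this gives
$$\int_{s_l}^{s_{l+1}}\sum_j\|P_j'-P_j\|_1^2\,ds=O_P(r^2/L^2). \tag{15}$$

**Step 2: the displacement is spread in one of the two frames.** Call window $l$ *spread* if, at time $s_l$, at least $\beta^2m$ rows of $O_l\xi$ have norm at least $\beta|\xi|/\sqrt m$. If it is not spread, the large rows and the small rows each contribute at most $\beta\sqrt m\,|\xi|$ to $\|O_l\xi\|_{\rm row}$.

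Suppose window $k$ is not spread. Let $\Pi$ project onto the rows, in frame $k$, that are small at time $s_k$. Then $|\Pi\xi_{s_k}|\le\beta r$. Every bracket in (14) is nonnegative, so the drift of $|\Pi\xi|^2$ is at most
$$2\,\xi\cdot b+4|\xi||f'-f|+\Sigma.$$
Its quadratic variation grows at rate at most $4|\xi|^2\Sigma$. By (10), (12), and (13), $|\Pi\xi_{s_{k+1}}|\le(\beta+o_P(1))r$. Fewer than $\beta^2m$ rows lie outside $\Pi$, so
$$\|O_k\xi_{s_{k+1}}\|_{\rm row}\le(2\beta+o_P(1))\sqrt m\,r.$$
By (7), $\|O_{k+1}\xi_{s_{k+1}}\|_{\rm row}\ge(3\beta-o_P(1))\sqrt m\,r$. Hence window $k+1$ is spread.

**Step 3: a spread window starts with a large discrepancy.** Fix $l\in\{k,k+1\}$ and restrict to the event that window $l$ is spread. Let $F_j$ be the set of labels on which $P_j'>P_j$ at time $s_l$. Keeping these sets fixed, define
$$\Phi(y,s)=\sum_jP_j(F_j),\qquad \eta_s=\Phi(Y'_s,s)-\Phi(Y_s,s).$$
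Then $\eta_{s_l}=\sum_j\mathrm{TV}(P_j',P_j)$.

For a row with $\xi_j\ne0$, let $U=\sqrt m\,\xi_j\cdot(c-\bar c_j)/|\xi_j|$. By Lemma 3(c) and Hölder's inequality, $\mathbb EU_+=\mathbb EU_-$ is bounded below under $P_j$. The Paley–Zygmund inequality then gives an absolute $c_1>0$ with
$$P_j(U\ge c_1)\ge c_1,\qquad P_j(U\le0)\ge c_1.$$
The density $dP'_j/dP_j$ is proportional to $e^{\lambda_jU}$, where $\lambda_j=a|\xi_j|/\sqrt m$. It is either at least $e^{\lambda_jc_1/2}$ on the first set or at most $e^{-\lambda_jc_1/2}$ on the second. Thus $\mathrm{TV}(P_j',P_j)\ge c_1(1-e^{-\lambda_jc_1/2})$.

At least $\beta^2m$ rows have $\lambda_j\ge\beta r/(2m)$. For an absolute $c_2>0$, we conclude that
$$\eta_{s_l}\ge c_2\min\{m,r\}. \tag{16}$$

**Step 4: agreement erases the discrepancy.** At time $s_{l+1}$, both $P_j$ and $P_j'$ put mass at least $1-\epsilon$ on the same label, by Lemma 3(d) and Step 1. Their total variation is therefore at most $\epsilon$. If $|\xi_j|\le1$, their density ratio lies between $e^{-4|\xi_j|}$ and $e^{4|\xi_j|}$, and summing over the other labels improves the bound to $O(\epsilon|\xi_j|)$. Hence
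$$|\eta_{s_{l+1}}|=O(m\epsilon\min\{1,r\})=o(\min\{m,r\}). \tag{17}$$

**Step 5: in a quiet window the discrepancy barely moves.** The function $\Phi$ is a posterior expectation under $\pi_l$, so it solves
$$\partial_s\Phi+\tfrac12\Delta\Phi+\hat x_{\pi_l}\cdot\nabla\Phi=0.$$
With $H=\nabla\Phi$, Itô's formula gives
$$d\eta=(H'-H)\cdot dB+H'\cdot dN+\big[H'\cdot(f'-f)+(H'-H)\cdot f\big]ds. \tag{18}$$

Row $j$ of $O_lH$ is $a\operatorname{Cov}_{P_j}(\mathbf 1_{F_j},c)$. Since $|c|\le2$,
$$|H|\le2\sqrt m,\qquad |H'-H|^2\le36\sum_j\|P_j'-P_j\|_1^2\le144\,|\xi|^2 .$$
Since $\|c\|_\infty^2\le L/m$, each column of $O_lH$ has norm at most $\sqrt L$. Multiplication by $O_l^\top$ preserves column norms, so every entry of $H$ is at most $\sqrt L$ in absolute value. The bounds on $H$ also hold for $H'$.

By (13), the drift in (18) integrates to $O(\sqrt m\,\epsilon r)$. This is $o(\min\{m,r\})$, because $r\le m^3$. By (12) and (15), the quadratic variation of the martingale part is at most
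$$2\int_{s_l}^{s_{l+1}}\big(|H'-H|^2+L\Sigma\big)\,ds=O_P(r^2/L).$$
The martingale part also equals $\int H'\cdot d\tilde B-\int H\cdot dB$, so its quadratic variation is at most $16mT=o(m^2)$. As $r$ is known at time $s_l$, (10) gives
$$|\eta_{s_{l+1}}-\eta_{s_l}|=o_P(\min\{m,r\}).$$

This contradicts (16) and (17). So for each $l\in\{k,k+1\}$, the probability that $E$ holds and window $l$ is spread is $o(1)$. By Step 2, the probability that $E$ holds and neither window is spread is also $o(1)$. Therefore $\Pr[E]\to0$. ∎
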